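# Tight Bounds for Repeated One-Sided Kolmogorov Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deadline probabilities in a series-parallel schedule can be bounded by working up the schedule tree and replacing the distribution at each node $v$ with a one-sided approximation that has at most $m_v$ atoms. We determine the least worst-case Kolmogorov error of such a computation, up to absolute constants, for every tree and all budgets $m_v$. The terms $1/m_v$ add along a branch, and add in squares across sibling branches. With $n$ tasks and a common budget $m$, the error has order $\min\{1,\sqrt n/m\}$ on a balanced binary tree and $\min\{1,n/m\}$ on a chain. The lower bound holds for every choice of approximations, even one made with full knowledge of the schedule and unlimited time. A linear-time trimming rule attains it. In contrast, taking an optimal one-sided approximation at each node can give an error of order $\min\{1,n/m\}$ on every tree.

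## 1 Introduction

Several algorithms reduce the support of a discrete random variable while keeping its distribution function close to the original [1, 2, 3, 4]. Cohen, Grinshpoun and Weiss [1] consider the one-sided problem, in which the distribution function may only increase, and compute the best approximation of a given size in near-linear time. For a single variable, this accuracy cannot be improved.

Their motivation, however, is the probability of missing a deadline in a series-parallel schedule. There, an approximation is taken after each operation, and only the error at the end matters. The known analysis adds up the local errors, which gives $O(n/m)$ for $n$ tasks and tables of size $m$ [2]. We ask how far this guarantee can be improved by any other choice of one-sided approximations.

Our main contribution is a lower bound that answers this question for every tree, together with an algorithm that matches it. The next two paragraphs fix the setting.

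As in [1], the quality of an approximation is measured by $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$, where $F_X$ is the distribution function of $X$. The size $|X|$ is the number of atoms of $X$. We write $X'\preceq X$ if $F_{X'}(t)\ge F_X(t)$ for all $t$. This is the usual stochastic order, and it is preserved by sums and maxima of independent variables.

A *schedule* is a tree $T$ with root $r$ and $n$ leaves, in which every internal node has at least two children. The leaves are tasks with independent, nonnegative, finitely supported durations. Each internal node $v$ is labelled *series* or *parallel*, and its duration $X_v$ is, respectively, the sum or the maximum of the durations of its children. Every node has a *budget* $m_v\in\{1,2,\dots,\infty\}$. An infinite budget models a node that need not be trimmed, and we set $1/\infty=0$.

**Definition 1.** A *one-sided evaluation* of a schedule assigns to each node $v$ a finitely supported variable $X'_v$ such that
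$$|X'_v|\le m_v\qquad\text{and}\qquad X'_v\preceq Y_v .$$
Here $Y_v=X_v$ if $v$ is a leaf. Otherwise $Y_v$ is the sum or the maximum, according to the label of $v$, of independent copies of the variables $X'_c$ of its children. The *error* of the evaluation is $d_K(X_r,X'_r)$.

By induction, $X'_v\preceq X_v$ at every node. The definition places no restriction on how the variables $X'_v$ are found or on where their atoms lie.

**Definition 2.** For a tree $T$ with budgets $\mathbf m=(m_v)$, let $\operatorname{err}(T,\mathbf m)$ be the supremum, over labels and task durations, of the infimum of the errors of all one-sided evaluations. Let
$$\Phi(v)=\frac1{m_v}+\Big(\sum_{c\text{ child of }v}\Phi(c)^2\Big)^{1/2},$$
where the sum is empty at a leaf.

With this notation, Theorems 6 and 13 state that, for every tree and all budgets,
$$10^{-6}\min\{1,\Phi(r)\}\ \le\ \operatorname{err}(T,\mathbf m)\ \le\ \sqrt{10}\,\min\{1,\Phi(r)\}.\tag{1}$$
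For example, to guarantee a small error $\varepsilon$ on a balanced binary tree, tables of size $\Theta(\sqrt n/\varepsilon)$ are necessary and sufficient, whereas repeated optimal approximation needs $\Theta(n/\varepsilon)$. On a chain, every method needs $\Omega(n/\varepsilon)$.

Section 2 reviews earlier work. Section 3 presents the algorithm and its analysis, and Section 4 proves the lower bound. Section 5 derives consequences for particular schedules and for the allocation of table sizes. Section 6 discusses what remains open.

## 2 Related work

The closest work is that of Cohen, Shimony and Weiss [2] and of Cohen, Grinshpoun and Weiss [1, 3]. The first introduces a one-sided trimming operator, proves that its errors accumulate at most additively, and gives examples on which this is tight. These examples concern that operator, and do not bound what a different one could achieve. The later papers optimise a single trimming step, as does [4] for two-sided approximation. We know of no earlier lower bound on the accumulated error that applies to all one-sided evaluations.

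Approximation in the stochastic order is also used in the timing analysis of real-time systems [5] and of workflows [6]. Recently, Zhou, Wang and Reps [7] gave certified bottom-up bounds for a richer class of cost expressions. Their analysis propagates errors by linear combinations of the bounds at the children. Theorem 6 shows that a suitable trimming rule allows a Euclidean norm to be used instead.

A related method underlies deterministic approximate counting of knapsack solutions [8, 9], where tables are convolved and sparsified along a tree and the local relative errors compound. The monotone branching programs of Meka and Zuckerman [10] round quantiles along a chain, again with additive accumulation. Randomised counting algorithms that use Fourier methods are now much faster than the deterministic ones just cited [11]. Our lower bound concerns the sizes of tables that give certain bounds, and does not restrict such algorithms.

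The nearest lower bound that we know is the distortion accumulation theorem of Yang, Grover and Kar [12] for computing a Gaussian sum over a tree network. It relates bit rates to mean-square distortion, which decomposes additively over the links. The influence of tree shape on floating-point summation is studied in [13], also through second moments. Neither work treats stochastic dominance or the Kolmogorov distance.

Several of our tools are borrowed. Quantile grids that are finer in the tails appear in the $t$-digest [14]. The properties of the Hellinger distance that we use are classical [15], and the addition of shifts in squares is familiar from Gaussian differential privacy [16]. The lower bound uses Lindeberg's replacement method; a telescoping sum over the compressions in a tree also appears in [11]. The main new step is the charging argument of Lemmas 10 and 11.

## 3 An algorithm for repeated one-sided approximation

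An *optimal one-sided $m$-approximation* of $Y$ minimises $d_K(Y,Y')$ subject to $Y'\preceq Y$ and $|Y'|\le m$. The following adaptation of [2, Example 3] shows that such approximations can combine badly.

**Example 3.** Take any tree and labels, with all budgets equal to $m$, and let $p=1/(2m+1)$. Each task takes each of the values $0,\dots,m-1$ with probability $2p$, and the value $nm$ with probability $p$.

Moving the last atom to $m-1$ costs $p$. Any one-sided approximation within distance $p$ must have an atom at each of $0,\dots,m-1$, since the jumps there exceed $p$. Hence an optimal one is supported on these $m$ values.

Let $D<nm$ be the duration of the schedule when every task takes time $m-1$. An evaluation that uses optimal approximations reports that the deadline $D$ is met with probability $1$. The true probability is $(1-p)^n$, so the error is at least $1-e^{-n/(2m+1)}$.

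To avoid this, we devote more atoms to the tails. Let
$$B(x)=10x^3-15x^4+6x^5\quad(0\le x\le1),\qquad B(x)=0\quad(x<0).$$
On $[0,1]$, this is the distribution function of the density $b(x)=30x^2(1-x)^2$. The algorithm rounds the values of a distribution function up to the grid $B(0),B(1/m),\dots,B(1)$. Its input is a variable $Y$ with atoms $x_1<\dots<x_N$ and values $c_i=F_Y(x_i)$.

**Algorithm 1:** $\mathit{gridTrim}(Y,m)$

```
1  i ← 1;  p_1, ..., p_N ← 0
2  for j ← 0 to m − 1 do
3      while c_i ≤ B(j/m) do i ← i + 1
4      p_i ← p_i + B((j+1)/m) − B(j/m)
5  return the variable that has mass p_i at x_i for each i
```

For $m=\infty$ we return $Y$ itself.

**Proposition 4.** *For finite $m$, the algorithm takes $O(N+m)$ arithmetic operations and returns a variable $Y'\preceq Y$ with $|Y'|\le m$.*

*Proof.* The index $i$ only increases, and it never exceeds $N$ because $c_N=1>B(j/m)$. This gives the running time.

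For $0\le u<1$, let $Q_Y(u)=\min\{x:F_Y(x)>u\}$. Round $j$ places its mass at $Q_Y(B(j/m))$. If $V$ has density $b$, then $B(V)$ is uniform on $(0,1)$. Hence, in distribution,
$$Y=Q_Y(B(V)),\qquad Y'=Q_Y\big(B(\lfloor mV\rfloor/m)\big).\tag{2}$$
The second expression takes at most $m$ values and never exceeds the first. ∎

For the error analysis we use the Hellinger distance $H(X,Y)=\|\sqrt{p}-\sqrt q\|_2$, where $p$ and $q$ are the densities of $X$ and $Y$ with respect to a common measure. It has the following standard properties [15].

- It is a metric on distributions, and it bounds the total variation distance. Thus $d_K\le H$.
- It does not increase when the same function is applied to both variables.
- For vectors with independent coordinates, $H^2$ is at most the sum of the values of $H^2$ for the coordinates.

The output of $\mathit{gridTrim}$ may be far from its input in this distance. We therefore enclose it between the input and a variable that is close to the input. Define
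$$L_m(Y)=Q_Y\big(B(V-1/m)\big).$$

**Lemma 5.** *We have $L_m(Y)\preceq \mathit{gridTrim}(Y,m)$ and $H(L_m(Y),Y)\le\sqrt{10}/m$. Moreover, $Z\preceq Y$ implies $L_m(Z)\preceq L_m(Y)$.*

*Proof.* The case $m=\infty$ is trivial. The first claim follows from (2) and $V-1/m\le\lfloor mV\rfloor/m$. The last holds because $Z\preceq Y$ implies $Q_Z\le Q_Y$.

The function $\sqrt b$ equals $\sqrt{30}\,x(1-x)$ on $[0,1]$. Extended by zero, it is Lipschitz on $\mathbb R$, and the square of its derivative has integral $10$. Therefore
$$H(L_m(Y),Y)\le H(V-1/m,V)=\big\|\sqrt b(\cdot+1/m)-\sqrt b\big\|_2\le\frac1m\big\|(\sqrt b)'\big\|_2=\frac{\sqrt{10}}m.\qquad∎$$

**Theorem 6.** *For every schedule and all budgets, setting $X'_v=\mathit{gridTrim}(Y_v,m_v)$ at each node gives a one-sided evaluation with error at most $\sqrt{10}\,\Phi(r)$.*

*Proof.* It is a one-sided evaluation by Proposition 4. For the analysis, define $W_v=L_{m_v}(Z_v)$. Here $Z_v=X_v$ at a leaf, and otherwise $Z_v$ is obtained by applying the operation of $v$ to independent copies of the variables $W_c$ of its children. We show by induction that
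$$W_v\preceq X'_v\qquad\text{and}\qquad H(W_v,X_v)\le\sqrt{10}\,\Phi(v).$$
The hypothesis for the children gives $Z_v\preceq Y_v$. By Lemma 5, $W_v\preceq L_{m_v}(Y_v)\preceq X'_v$. Also,
$$H(W_v,X_v)\le H(W_v,Z_v)+H(Z_v,X_v)\le\frac{\sqrt{10}}{m_v}+\Big(\sum_cH(W_c,X_c)^2\Big)^{1/2}\le\sqrt{10}\,\Phi(v).$$
Finally, $W_r\preceq X'_r\preceq X_r$, so $d_K(X'_r,X_r)\le d_K(W_r,X_r)\le H(W_r,X_r)$. ∎

## 4 A matching lower bound

The loss at a single node cannot be bounded from below. If its children were rounded to a common coarse lattice, their sum may already fit its budget. We show instead that each budget forces a loss somewhere in the subtree below it, and that no loss can account for too many budgets. We also have to weight the losses, since moving mass in the far tails has little effect on the Kolmogorov distance.

Up to Proposition 12 we work in the following setting. Every internal node is a series node with a left and a right child. The task at leaf $i$ is a continuous variable $U_i$, uniform on an interval centred at $0$, with variance $\sigma_i^2>0$. We assume that $\sum_i\sigma_i^2=1$. Definition 1 applies to these tasks without change, and they are made discrete and nonnegative in Theorem 13.

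Let $T_v$ be the subtree rooted at $v$, let $U_v$ be the sum of its tasks, and let $\sigma_v^2$ be the variance of $U_v$. Fix a one-sided evaluation $(X'_v)$ with error $\varepsilon$. In Lemmas 8–10 we assume that $\varepsilon\le1/16$.

The first lemma is a known fact about log-concave densities [17]. We include its short proof.

**Lemma 7.** *A nonempty sum of tasks, with standard deviation $s$, has an even density $p$ that is nonincreasing on $[0,\infty)$ and satisfies $p(0)\le1/s$.*

*Proof.* Convolution preserves evenness and log-concavity, so $p$ has both properties. In particular, it is nonincreasing on $[0,\infty)$.

Consider the density $q(y)=p(0)e^{-2p(0)|y|}$, whose variance is $1/(2p(0)^2)$. The function $\log(p/q)$ is concave on $[0,\infty)$, vanishes at $0$, and is eventually $-\infty$. So there is $y_0$ such that $p\ge q$ for $|y|<y_0$ and $p\le q$ for $|y|>y_0$. Then $\int(y^2-y_0^2)(p-q)\,dy\le0$, which gives $s^2\le1/(2p(0)^2)$. ∎

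A *mixed sum* is a sum of independent terms, indexed by nodes with disjoint subtrees, in which the term of a node $u$ is distributed as $X'_u$ or as $U_u$. The empty sum is allowed. We use the weight
$$\rho(x)=(1+|x|)^{-2}+\varepsilon\,\mathbf 1\{x>0\}.$$

**Lemma 8.** *For every mixed sum $A$, every real $x$ and every $R\ge0$,*
$$\mathbb E\,\rho(x+A)\ge\rho(x)/20,\tag{3}$$
$$\Pr(|x+A|\le R)\le4(1+R)^2\rho(x).\tag{4}$$

*Proof.* We first show that, for $y>0$,
$$\Pr(A\ge y)\le\frac1{2y^2},\qquad\Pr(A\le-y)\le\frac1{y^2}+2\varepsilon.\tag{5}$$
Replacing each $X'_u$ in $A$ by $U_u$ gives a stochastically larger variable that is symmetric and has variance at most $1$. Chebyshev's inequality gives the first bound.

For the second, let $C$ be the sum of the tasks outside the subtrees that index $A$, taken independent of $A$. Applying $X'_v\preceq Y_v$ repeatedly from the root downwards gives $X'_r\preceq A+C$. Since $\Pr(C\le0)\ge1/2$,
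$$\tfrac12\Pr(A\le-y)\le\Pr(A+C\le-y)\le F_{X'_r}(-y)\le F_{U_r}(-y)+\varepsilon\le\frac1{2y^2}+\varepsilon.$$

By (5), $\Pr(|A|<2)\ge1-\frac18-\frac14-\frac18=\frac12$. For (3) it is therefore enough to check that $\rho(x+a)\ge\rho(x)/10$ when $|a|\le2$. If $x>0\ge x+a$, then $|x+a|\le2$, so $\rho(x+a)\ge1/9$, while $\rho(x)\le17/16$. In all other cases the indicator term does not decrease, and $1+|x+a|\le3(1+|x|)$ gives $\rho(x+a)\ge\rho(x)/9$.

The right side of (4) is at least $1$ when $|x|\le2R+1$. Otherwise put $y=|x|-R$, so that $y\ge(1+|x|)/2$. The event in (4) implies $A\ge y$ if $x<0$, and $A\le-y$ if $x>0$. In both cases (5) bounds its probability by $4\rho(x)$. ∎

Define the *loss* at a node $w$ by
$$\lambda_w=\int\rho(x)\Delta_w(x)\,dx,\qquad\text{where }\Delta_w=F_{X'_w}-F_{Y_w}\ge0.$$

A *post-order* of $T_v$ lists the subtree of one child of $v$, then the subtree of the other, and then $v$, recursively. Either child may come first at each node.

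Fix a post-order. Starting from $U_v$, process the nodes in this order, replacing the summand $Y_w$ by an independent copy of $X'_w$ when $w$ is reached. The process ends with $X'_v$. Just before $w$ is processed, the sum has the form
$$Y_w+A_w+S_w$$
with independent terms. Here $S_w$ is the sum of the tasks of $T_v$ that come after $w$, and $A_w$ is the sum of the $X'_u$ over the nodes $u$ that come before $w$ and whose parents come after $w$. Both $A_w$ and $A_w+S_w$ are mixed sums.

For bounded variables $X,Y$ and a Lipschitz function $g$, we have $\mathbb Eg(Y)-\mathbb Eg(X)=\int g'\,(F_X-F_Y)$. Summing over the replacements gives, for every Lipschitz $f$,
$$\mathbb Ef(U_v)-\mathbb Ef(X'_v)=\sum_{w\in T_v}\int f_w'(x)\Delta_w(x)\,dx,\qquad f_w(x)=\mathbb Ef(x+A_w+S_w).\tag{6}$$
Here $f'_w(x)=\mathbb Ef'(x+A_w+S_w)$ for almost every $x$. The functions $f_w$ depend on $v$ and on the order, but the losses $\lambda_w$ do not. This will allow us to use a different order for each $v$.

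**Lemma 9.** $\sum_{w\in T}\lambda_w\le50\,\varepsilon$.

*Proof.* Use (6) with $v=r$, any post-order, and $f'=\rho$. By (3), the right side is at least $\sum_w\lambda_w/20$. The left side is $\int\rho\,(F_{X'_r}-F_{U_r})$. The difference $F_{X'_r}-F_{U_r}$ is at most $\varepsilon$, and also at most $1-F_{U_r}$. Hence the left side is at most
$$\varepsilon\int\frac{dx}{(1+|x|)^2}+\varepsilon\int_0^\infty(1-F_{U_r}(x))\,dx=2\varepsilon+\frac\varepsilon2\,\mathbb E|U_r|\le\frac52\,\varepsilon.\qquad∎$$

The next lemma shows that the budget at $v$ forces losses in $T_v$. A loss counts for less if the tasks that come after it have a large variance.

**Lemma 10.** *Let $0<t\le\sigma_v/m_v$. Fix a post-order of $T_v$, and let $s_w$ be the standard deviation of $S_w$. Then, with $t/0=\infty$,*
$$t\le1024\sum_{w\in T_v}\lambda_w\min\{1,t/s_w\}.$$

*Proof.* Note that $m_v$ is finite and $t\le1$. Let $\Gamma=\operatorname{support}(X'_v)\cup\{x:|x|\ge3\}$ and
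$$f(x)=\min\{1,\ (8/t)\operatorname{dist}(x,\Gamma)\}.$$
Then $\mathbb Ef(X'_v)=0$. On the other hand, $f(U_v)=1$ unless $|U_v|>2$ or $U_v$ is within $t/8$ of an atom of $X'_v$. The first event has probability at most $1/4$ by Chebyshev's inequality. By Lemma 7, the second has probability at most $m_v(t/4)/\sigma_v\le1/4$. Thus the left side of (6) is at least $1/2$.

We bound $f_w'$ in two ways. First, $f$ is $(8/t)$-Lipschitz and vanishes outside $[-3,3]$. So (4) gives, almost everywhere,
$$|f'_w(x)|\le\frac8t\Pr(|x+A_w+S_w|\le3)\le\frac{512}t\,\rho(x).\tag{7}$$

Second, suppose that $s_w>0$, and let $p$ be the density of $S_w$. By Lemma 7, there is a positive measure $\mu$ on $(0,\infty)$ such that $p(z)=\mu([|z|,\infty))$ almost everywhere. It satisfies
$$\int d\mu=p(0)\le\frac1{s_w},\qquad\int y\,d\mu(y)=\frac12,\qquad\int y^2\,d\mu(y)=\mathbb E|S_w|\le s_w .$$
We have $f_w(x)=\int\mathbb E\int_{-y}^yf(x+A_w+z)\,dz\,d\mu(y)$, and therefore
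$$f_w'(x)=\int\mathbb E\big[f(x+A_w+y)-f(x+A_w-y)\big]\,d\mu(y).$$
The bracket has absolute value at most $1$, and vanishes unless $|x+A_w|\le3+y$. By (4) and $s_w\le1$,
$$|f_w'(x)|\le4\rho(x)\int(4+y)^2\,d\mu(y)\le4\rho(x)\Big(\frac{16}{s_w}+4+s_w\Big)\le\frac{84}{s_w}\,\rho(x).\tag{8}$$

Substituting (7) and (8) in (6) gives $\frac12\le512\sum_w\lambda_w\min\{1/t,1/s_w\}$. Multiply by $2t$. ∎

We now choose the orders so that each loss is charged only a constant amount in total. For an internal node $v$, let $P_v$ be the path that starts at $v$, moves to its right child, and then follows left children down to a leaf. Call this leaf $\ell(v)$. For a leaf $v$, let $P_v$ consist of $v$ alone.

These paths are edge-disjoint. Indeed, given an edge of $P_v$, we recover $v$ as the upper end of the lowest right edge at or above it.

Give $T_v$ the following random post-order. At each internal node of $P_v$, the child on $P_v$ comes second. At every other internal node, an independent fair coin decides which child comes second. For $w\in T_v$, let $s(v,w)$ be the resulting value of $s_w$.

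**Lemma 11.** *Let $t_v\ge0$ be numbers such that $t_v\le\sigma_{\ell(v)}^2$ for every internal node $v$. Then, for every node $w$,*
$$\sum_{v:\ w\in T_v,\ t_v>0}\mathbb E\min\{1,\ t_v/s(v,w)\}\le6.$$

*Proof.* At most two of the paths contain $w$: the path $P_w$, and a path that uses the edge from $w$ to its parent. The corresponding nodes $v$ contribute at most $2$.

Let $w=z_0,z_1,\dots,z_d=r$ be the path from $w$ to the root, and let $y_k$ be the child of $z_k$ other than $z_{k-1}$. For each remaining $v$, the path $P_v$ starts at one of $z_1,\dots,z_d$ and avoids $w$. It therefore uses exactly one of the edges $(z_k,y_k)$, and distinct nodes $v$ give distinct indices $k$. Put $\tau_k=t_v$ for this $k$, and put $\tau_k=0$ for unused indices. Since $\ell(v)$ lies in $T_{y_k}$,
$$\tau_k\le\sigma_{y_k}^2\quad\text{for all }k,\qquad\text{and so}\qquad\sum_k\tau_k\le1.$$

Let $\xi_1,\dots,\xi_d$ be independent fair bits, and let $Z_k=\sum_{j\le k}\xi_j\tau_j$, with $Z_0=0$. Consider the random order for the node $v$ with index $k$. The subtree $T_{y_k}$ always comes after $w$. For $1\le j<k$ the node $z_j$ is not on $P_v$, so the subtrees $T_{y_j}$ come after $w$ independently, each with probability $1/2$. Hence $s(v,w)^2$ is stochastically at least $\tau_k+Z_{k-1}$, and
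$$\mathbb E\frac{t_v}{s(v,w)}\le\mathbb E\frac{\tau_k}{\sqrt{\tau_k+Z_{k-1}}}\le2\,\mathbb E\Big[\sqrt{\tau_k+Z_{k-1}}-\sqrt{Z_{k-1}}\Big]=4\,\mathbb E\Big[\sqrt{Z_k}-\sqrt{Z_{k-1}}\Big].$$
The sum of these bounds over $k$ is $4\,\mathbb E\sqrt{Z_d}\le4$. ∎

**Proposition 12.** *Suppose that $0\le t_v\le\sigma_v/m_v$ for every node, and that $t_v\le\sigma_{\ell(v)}^2$ for every internal node. Then every one-sided evaluation of the tasks $U_i$ has error*
$$\varepsilon\ge\min\Big\{\frac1{16},\ \frac1{307200}\sum_vt_v\Big\}.$$

*Proof.* Assume that $\varepsilon\le1/16$. For each $v$ with $t_v>0$, apply Lemma 10 to the random order of $T_v$ and take expectations. Summing over $v$ and using Lemmas 11 and 9 gives
$$\sum_vt_v\le1024\cdot6\sum_w\lambda_w\le1024\cdot6\cdot50\,\varepsilon=307200\,\varepsilon.\qquad∎$$

We now return to arbitrary trees and discrete tasks.

**Theorem 13.** *For every tree $T$ and all budgets, there is a schedule on $T$ for which every one-sided evaluation has error at least $10^{-6}\min\{1,\Phi(r)\}$. All its internal nodes are series nodes, and each task is uniform on a finite arithmetic progression.*

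*Proof.* Let $\varphi=\min\{1,\Phi(r)\}$. We may assume that $\varphi>0$. Replace each node that has more than two children by a binary tree whose new nodes have infinite budgets. This does not change $\Phi(r)$, and any evaluation extends to the new nodes by $X'_u=Y_u$. We may thus assume that $T$ is binary.

*Choice of the variances.* Set $\alpha_r=1$. If $v$ has children $a$ and $c$, let $(\alpha_a,\alpha_c)$ be the vector of length $\alpha_v$ in the direction of $(\Phi(a),\Phi(c))$. If the latter is zero, take any nonnegative vector of that length. Then
$$\alpha_v^2=\alpha_a^2+\alpha_c^2,\qquad\alpha_v\Phi(v)=\frac{\alpha_v}{m_v}+\alpha_a\Phi(a)+\alpha_c\Phi(c).$$
Consequently, $\alpha_v^2$ is the sum of $\alpha_i^2$ over the leaves of $T_v$, and $\sum_v\alpha_v/m_v=\Phi(r)$. Put
$$t_v=\frac{\varphi}{2\Phi(r)}\cdot\frac{\alpha_v}{m_v},\qquad\text{so that}\qquad\sum_vt_v=\frac\varphi2 .$$

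Choose positive variances $\sigma_i^2$ with sum $1$ such that $\sigma_i^2\ge\alpha_i^2/4$ for every leaf $i$, and $\sigma^2_{\ell(v)}\ge t_v$ for every internal node $v$. This is possible because these requirements add up to at most $\frac14+\frac12$. Then $\sigma_v\ge\alpha_v/2$ at every node, so $t_v\le\sigma_v/m_v$. By Proposition 12, every evaluation of the tasks $U_i$ has error at least $\varphi/614400>1.6\cdot10^{-6}\varphi$.

*Discretisation.* The range of $U_i$ has length $\sqrt{12}\,\sigma_i$. Cut it into $K$ equal intervals, and let $X_i$ be the left endpoint of the interval that contains $U_i$. Since $X_i\preceq U_i$, every evaluation of the tasks $X_i$ is also an evaluation of the tasks $U_i$.

By the Cauchy–Schwarz inequality, $0\le U_r-X_r\le\sqrt{12n}/K$. By Lemma 7, the density of $U_r$ is at most $1$. Hence
$$d_K(X_r,U_r)\le\sqrt{12n}/K.\tag{9}$$
For $K\ge10^7\sqrt n/\varphi$ this is less than $0.4\cdot10^{-6}\varphi$, and the triangle inequality gives $d_K(X_r,X'_r)\ge10^{-6}\varphi$.

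Finally, translate each task to make it nonnegative. As all operations are sums, evaluations translate accordingly and their errors do not change. ∎

Theorems 6 and 13 prove (1). They also hold when all approximations are required to err in the opposite direction. To see this, negate all variables. The proof of Theorem 6 uses only that the operations are nondecreasing, and the tasks of Theorem 13 are symmetric about their means.

## 5 Consequences for deadline estimation

Call a binary tree *balanced* if its height is $\lceil\log_2n\rceil$, and a *chain* if every internal node has a child that is a leaf. A chain describes the computation that adds tasks one at a time, as in [2].

**Corollary 14.** *Let all budgets equal $m$. Then $\operatorname{err}(T,\mathbf m)$ is $\Omega(\min\{1,\sqrt n/m\})$ for every tree. It is $\Theta(\min\{1,\sqrt n/m\})$ for a balanced tree and $\Theta(\min\{1,n/m\})$ for a chain.*

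*Proof.* Induction gives $\sqrt n\le m\Phi(r)\le2n-1$ for every tree, and $m\Phi(r)\ge n$ for a chain. A binary tree of height $h$ has $m\Phi(r)\le\sum_{j=0}^h2^{j/2}$, which is less than $5\sqrt n$ if the tree is balanced. Apply (1). ∎

A sum of tasks may be rearranged before it is evaluated. The next result shows that one simple instance is hard for all arrangements, even if the tasks themselves are stored exactly.

**Corollary 15.** *There is an absolute constant $C$ with the following property. Let $n\ge2$ independent tasks be uniform on $\{0,\dots,K-1\}$, where $K\ge C(m+\sqrt n)$. Suppose that they are summed along any binary tree, with budget $m$ at internal nodes and infinite budgets at leaves. Then every one-sided evaluation has error $\Omega(\min\{1,\sqrt n/m\})$. If the tree is a chain, the error is $\Omega(\min\{1,n/m\})$.*

*Proof.* Up to translation and a common scaling, these are the discretised tasks of Theorem 13 with $\sigma_i^2=1/n$. Use Proposition 12 with $t_v=\min\{\sigma_v/m,1/n\}$ at internal nodes and $t_v=0$ at leaves.

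There are at least $n/2$ internal nodes, each with $\sigma_v\ge1/\sqrt n$. So $\sum_vt_v\ge\frac12\min\{1,\sqrt n/m\}$. In a chain, at least $n/2$ internal nodes have $\sigma_v\ge1/2$, so $\sum_vt_v\ge\frac14\min\{1,n/m\}$. The discretisation error (9) is at most $(\sqrt{12}/C)\min\{1,\sqrt n/m\}$, which is less than half of the resulting bounds when $C$ is large. ∎

Since (1) allows unequal budgets, it also determines how to divide a total table size among the nodes. Define
$$\kappa(v)=1+\Big(\sum_{c\text{ child of }v}\kappa(c)^{4/3}\Big)^{3/4}.$$

**Corollary 16.** *For $0<\varepsilon<10^{-6}$, the least value of $\sum_vm_v$ for which $\operatorname{err}(T,\mathbf m)\le\varepsilon$ is $\Theta(\kappa(r)^2/\varepsilon)$. This is $\Theta(n^{3/2}/\varepsilon)$ for a balanced tree and $\Theta(n^2/\varepsilon)$ for a chain.*

*Proof.* Allow positive real budgets for the moment, and let $M(v)=\sum_{w\in T_v}m_w$. We claim that the minimum of $M(v)\Phi(v)$ is $\kappa(v)^2$. At a leaf both equal $1$.

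At an internal node, put $M'=\sum_cM(c)$ and $\Phi'=(\sum_c\Phi(c)^2)^{1/2}$. Hölder's inequality and induction give
$$M'\Phi'\ge\Big(\sum_c\big(M(c)\Phi(c)\big)^{2/3}\Big)^{3/2}\ge(\kappa(v)-1)^2 .$$
The Cauchy–Schwarz inequality then gives
$$M(v)\Phi(v)=(m_v+M')(1/m_v+\Phi')\ge\big(1+\sqrt{M'\Phi'}\big)^2\ge\kappa(v)^2 .$$
Scaling all budgets in $T_c$ leaves $M(c)\Phi(c)$ unchanged. We may therefore scale optimal budgets in the subtrees so that $M(c)$ is proportional to $\Phi(c)^2$, and take $m_v=\sqrt{M'/\Phi'}$. This gives equality throughout and proves the claim.

If $\operatorname{err}(T,\mathbf m)\le\varepsilon$, then (1) gives $\Phi(r)\le10^6\varepsilon$, so $M(r)\ge\kappa(r)^2/(10^6\varepsilon)$. Conversely, scale optimal budgets so that $\Phi(r)=\varepsilon/\sqrt{10}$. Each budget is then at least $1/\Phi(r)>1$. Rounding them up at most doubles their sum and does not increase $\Phi(r)$, so Theorem 6 applies.

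Finally, $n^{3/4}\le\kappa(r)\le2n-1$ for every tree. A chain has $\kappa(r)\ge n$, and a binary tree of height $h$ has $\kappa(r)\le\sum_{j=0}^h2^{3j/4}$. ∎

One might hope to avoid the lower bound by keeping summaries other than durations, and requiring one-sidedness only at the root. The last result shows that deterministic summaries with the same number of states do no better.

**Proposition 17.** *Suppose that each node $v$ takes one of finitely many states, at most $m_v$ in number. The state of a leaf is a function of its duration, and the state of an internal node is a function of the states of its children. Let $Z$ be a function of the state of the root such that $Z\le X_r$ for all outcomes of the tasks. Then some one-sided evaluation has error at most $d_K(X_r,Z)$.*

*Proof.* Define the value of a reachable state of $v$ as the least duration of $T_v$ among the outcomes that lead to this state. Let $X'_v$ be the value of the state reached. Then $|X'_v|\le m_v$ and $X'_v\le X_v$, and the variables $X'_c$ of siblings are independent.

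Fix an outcome and an internal node $v$. In the subtree of each child, replace the outcome by one of least duration that leads to the same state. The state of $v$ does not change, and its duration becomes the sum or the maximum of the values $X'_c$. Hence $X'_v\le Y_v$ pointwise, and we have a one-sided evaluation. Applying the assumption on $Z$ to an outcome of least duration for each state of the root gives $Z\le X'_r\le X_r$. ∎

## 6 Discussion and future work

Up to absolute constants, the bounds (1) show how far the guarantee of repeated optimal one-sided approximation can be improved. The table size can be reduced by a factor of order $\sqrt n$ on balanced trees, by no larger order on any tree, and by only a constant factor on chains. One rule, which needs no information about the rest of the schedule, attains the best order in every case.

Three questions remain open. First, the constants in (1) are far apart, and we made no attempt to optimise the lower one. Second, Theorem 13 chooses the labels. For a prescribed labelling with many parallel nodes, we have shown only that $O(\Phi(r))$ is an upper bound. Third, the Kolmogorov distance measures the error for all deadlines at once. When a single deadline is known in advance, two atoms suffice at the root, so the corresponding bound must take a different form.
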